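\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\vub}{\overline{V}}
\newcommand{\vlb}{\underline{V}}
\newcommand{\qub}{\overline{Q}}
\newcommand{\qlb}{\underline{Q}}
\newcommand{\brw}{b_{\mathrm{rw}}}
\newcommand{\bprob}{b_{\mathrm{prob}}}
\newcommand{\bstr}{b_{\mathrm{str}}}
\newcommand{\mte}{\textsc{Multi-task-Euler}}

\title{A Short Regret Analysis for Multi-Task\\ Reinforcement Learning with Model Transfer}
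\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-task reinforcement learning (RL) in tabular episodic Markov decision processes (MDPs), where several players learn similar tasks in parallel and share their data. We give a short, self-contained proof of the gap-independent and gap-dependent regret upper bounds of Zhang and Wang for the \mte{} algorithm. Both bounds follow from one inequality between consecutive layers, and the only outside result we use is Freedman's inequality. The algorithm is unchanged, and the resulting bounds have a better dependence on the episode length.
\end{abstract}

\section{Introduction}

When a fleet of robots or vehicles learns to operate in similar environments, each member can benefit from what the others have seen. Borrowed data reduce the variance of a model estimate, but they also bias it. Zhang and Wang~\cite{zw21} studied this tradeoff in the $\epsilon$-Multi-Player Episodic Reinforcement Learning ($\epsilon$-MPERL) problem. Their main results are two regret upper bounds for an algorithm called \mte{}. Both say that the players can split the cost of exploring the \emph{subpar} state-action pairs, whose suboptimality gaps are large relative to the dissimilarity $\epsilon$ of the tasks.

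The original proof is long. It uses ten concentration events, mixture models, new bounds on empirical variances, strong optimism, and a decomposition of Bellman errors into leading and future terms. It then imports a clipping lemma and an integration lemma from~\cite{sj19}. How much of this is needed?

In this work, we prove both bounds in full, for the same algorithm, by a more direct argument. Specifically:
\begin{enumerate}
\item We compare the estimated and true transition probabilities through a single multiplicative inequality, Equation~\eqref{eqn:mult}. It treats individual and shared data alike, and it supplies every variance comparison we need.

\item We bound the gap of the chosen action by the change in a potential plus a local estimation error (Lemma~\ref{lem:step}). The bias of the shared data is cancelled against the gap in this step, after which $\epsilon$ plays no role. Strong optimism and future terms do not arise.

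\item We derive one regret inequality with a free parameter for each player (Lemma~\ref{lem:master}), using a stopping argument in the manner of~\cite{dmmz21} and a count of realized visits. Two choices of the parameters give the two theorems.
\end{enumerate}
The argument also lowers the factor $H^3$ in the gap-dependent terms to $H^2$, where $H$ is the episode length. It lowers the factor $H^4$ in the lower-order terms to $H^2$, up to a logarithm. We do not revisit the lower bounds of~\cite{zw21}.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $(a)_+=a\vee0$. The symbols $\lesssim$, $\eqsim$ and $O(\cdot)$ hide absolute constants only. For a distribution $P$ and a function $f$, we denote the mean, second moment and variance of $f$ by $Pf$, $Pf^2$ and $\var_P(f)$. We abbreviate a state-action pair $(s,a)$ as $x$, and $\Ical^C$ is the complement of a set $\Ical$ of pairs.

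\paragraph{Multi-task RL in episodic MDPs.}
The setting is that of~\cite{zw21}. Each player $p\in[M]$ faces an MDP $\Mcal_p$ with transition probabilities $\PP_p(\cdot\mid x)$ and random rewards in $[0,1]$ with means $R_p(x)$. The state space $\Scal$, action space $\Acal$, episode length $H$ and initial distribution $p_0$ are common to all players. Let $S=|\Scal|$ and $A=|\Acal|$. We assume $A\ge2$, since otherwise there is no regret.

The states are partitioned into layers $\Scal_1,\ldots,\Scal_H$. Episodes start in $\Scal_1$ and move from $\Scal_h$ to $\Scal_{h+1}$, where $\Scal_{H+1}=\{\bot\}$ is terminal. In particular, $H\le S$.

\paragraph{Interaction process.}
In episode $k\in[K]$, player $p$ chooses a policy $\pi^k(p):\Scal\to\Acal$ using all players' data from earlier episodes, and runs it on $\Mcal_p$. Given the earlier episodes, the $M$ trajectories are independent.

\paragraph{Value functions and suboptimality gaps.}
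The optimal value functions take values in $[0,H]$ and satisfy $V_p^\star(\bot)=0$ and
\[
Q_p^\star(x)=R_p(x)+\PP_p(\cdot\mid x)V_p^\star,\qquad V_p^\star(s)=\max_{a}Q_p^\star(s,a).
\]
Let $\gap_p(s,a)=V_p^\star(s)-Q_p^\star(s,a)$ and $Z_{p,\opt}=\{x:\gap_p(x)=0\}$. The smallest positive gap of player $p$ is $\gap_{p,\min}$, and $\gap_{\min}=\min_p\gap_{p,\min}$. As in~\cite{zw21}, the gap-dependent bound presupposes that these minima exist. Elsewhere, an empty minimum is read as $+\infty$.

\paragraph{Performance metric.}
Let $V_{0,p}^\pi$ be the expected return of $\pi$ in $\Mcal_p$, and let $V_{0,p}^\star$ be its maximum over $\pi$. The collective regret is
\[
\Reg(K)=\sum_{k=1}^K\sum_{p=1}^M\Delta_p^k,\qquad\text{where }\Delta_p^k=V_{0,p}^\star-V_{0,p}^{\pi^k(p)}.
\]

\paragraph{Notion of similarity.}
The players know a number $\epsilon\ge0$ for which the following holds.

\begin{definition}[\cite{zw21}]\label{def:dissimilar}
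The MDPs $(\Mcal_p)_{p=1}^M$ are $\epsilon$-dissimilar if, for all $p,q$ and $x$,
\[
|R_p(x)-R_q(x)|\le\epsilon,\qquad\|\PP_p(\cdot\mid x)-\PP_q(\cdot\mid x)\|_1\le\epsilon/H.
\]
\end{definition}

\section{Algorithm}

We recall \mte{}~\cite[Algorithm 1]{zw21}. Its inputs are $\epsilon$ and a failure probability $\delta\in(0,1)$. We describe what player $p$ does in episode $k$, and omit both indices.

\paragraph{Empirical estimates of model parameters.}
Each pair $x$ has two estimates of the form $(n,\hat R,\hat P,\kappa)$. Here $n$ is a number of visits to $x$ in earlier episodes, $\hat R$ is their average reward, and $\hat P$ is the empirical distribution of their next states. The \emph{individual} estimate uses the visits of player $p$ and has $\kappa=0$. The \emph{aggregate} estimate uses the visits of all players and has $\kappa=\epsilon$.

\paragraph{Optimistic value iteration.}
Starting from $\vub(\bot)=\vlb(\bot)=0$, the player computes functions $\vub$ and $\vlb$ on layers $h=H,\ldots,1$. Write $D=\vub-\vlb$ and
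\[
L(n)=\ln\frac{40MSAn^2}{\delta}\eqsim\ln\frac{MSAn}{\delta},\qquad u=\frac{L(n)}{n}.
\]
An estimate with $n\ge1$ has bonus $b=\brw+\bprob+\bstr$, where
\begin{align*}
\brw&=1\wedge\big(\kappa+c_0\sqrt u\big),\\
\bprob&=H\wedge\Big(2\kappa+c_0\Big(\sqrt{u\,\var_{\hat P}(\vub)}+\sqrt{u\,\hat PD^2}+Hu\Big)\Big),\\
\bstr&=\kappa+c_0\Big(\sqrt{Su\,\hat PD^2}+HSu\Big).
\end{align*}
For $x\in\Scal_h\times\Acal$, the player sets
\[
\qub(x)=(H-h+1)\wedge\min\big(\hat R+\hat P\vub+b\big),\qquad
\qlb(x)=0\vee\max\big(\hat R+\hat P\vlb-b\big).
\]
The minimum and maximum range over the two estimates of $x$. An estimate with $n=0$ has an infinite bonus and is ignored.

The constants in the bonuses are left unspecified in~\cite{zw21}. We use only that $b$ is at least the above expression with $c_0=6$, and at most the same expression with some absolute constant $c_0$. Every sufficiently large choice of those constants is therefore covered.

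\paragraph{Executing optimistic policies.}
For $s\in\Scal_h$, the player picks $\pi(s)\in\arg\max_a\qub(s,a)$ and sets $\vub(s)=\qub(s,\pi(s))$ and $\vlb(s)=\qlb(s,\pi(s))$. Once all layers are done, it runs $\pi^k(p)=\pi$.

\section{Performance guarantees}

We first identify the pairs on which the aggregate estimate is useful.

\begin{definition}
A set $\Ical\subseteq\Scal\times\Acal$ is \emph{shareable} if $\gap_p(x)>44\epsilon$ for all $x\in\Ical$ and all $p\in[M]$. The set of \emph{subpar} pairs~\cite{zw21} is
\[
\Ical_\epsilon=\{x:\gap_p(x)>96H\epsilon\text{ for some }p\in[M]\}.
\]
\end{definition}

\begin{lemma}\label{lem:subpar}
If the MDPs are $\epsilon$-dissimilar, then $\Ical_\epsilon$ is shareable.
\end{lemma}

The proof is in Appendix~\ref{app:subpar}. Shareable sets enter only the analysis, and the algorithm does not need to know them.

\subsection{Upper bounds}

Let $\ell=L(MK)\eqsim\ln(MSAK/\delta)$.

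\begin{theorem}[Gap-independent bound]\label{thm:indep}
Let the MDPs be $\epsilon$-dissimilar and let $\Ical$ be shareable. With probability at least $1-\delta$, \mte{} satisfies
\[
\Reg(K)\lesssim\ell\Big(M\sqrt{H^2|\Ical^C|K}+\sqrt{MH^2|\Ical|K}\Big)+MH^2S^2A\,\ell^2.
\]
\end{theorem}

\begin{theorem}[Gap-dependent bound]\label{thm:dep}
Let the MDPs be $\epsilon$-dissimilar and let $\Ical$ be shareable. With probability at least $1-\delta$, \mte{} satisfies
\begin{align*}
\Reg(K)\lesssim{}&\ell\sum_{p\in[M]}\Bigg(\sum_{x\in Z_{p,\opt}}\frac{H^2}{\gap_{p,\min}}+\sum_{x\in(\Ical\cup Z_{p,\opt})^C}\frac{H^2}{\gap_p(x)}\Bigg)\\
&+\ell\sum_{x\in\Ical}\frac{H^2}{\min_p\gap_p(x)}+MH^2S^2A\,\ell\,\ln\frac{2HS}{\gap_{\min}}.
\end{align*}
\end{theorem}

Taking $\Ical=\Ical_\epsilon$ recovers both theorems of~\cite[Section 4.1]{zw21}. Their gap-independent bound suppresses logarithms and has $MH^4S^2A$ as its last term. Their gap-dependent bound has $H^3$ in the three sums and $MH^4S^2A\,\ell\ln(MSA/\gap_{\min})$ as its last term. The latter dominates our last term, because $\gap_{\min}\le H\le S$ and $A\ge2$ give
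\[
\ln\frac{2HS}{\gap_{\min}}\le\ln H+\ln\frac{MSA}{\gap_{\min}}\lesssim H\ln\frac{MSA}{\gap_{\min}}.
\]

The proofs rest on the potential $W=\frac12(\vub-V^\star)+\frac12(\vub-\vlb)$. For $x=(s,\pi(s))$, either estimate of $x$ satisfies
\[
W(s)+\tfrac12\gap(x)\le\hat PW+2b.
\]
The first half of $W$ produces the gap on the left, which absorbs the $O(\epsilon)$ bias when $x\in\Ical$. The second half controls the width $D$ inside the bonus, so the recursion closes. Appendix~\ref{app:upper} gives the complete argument.

\section{Related Work}

\paragraph{Multi-task and transfer learning.}
The closest work is~\cite{zw21}. The problem, the algorithm, the form of the bounds and the argument for Lemma~\ref{lem:subpar} are due to that paper. So is the principle of using shared data where the gap dominates the bias, which it extends from multi-task bandits~\cite{wzsrc21}. A known bound on the bias is also used in~\cite{wu26}, which studies hybrid RL with shifted transition dynamics.

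\paragraph{Gap-dependent regret.}
Simchowitz and Jamieson~\cite{sj19} introduced the clipping of Bellman errors, or surpluses. Dann et al.~\cite{dmmz21} showed that ordinary optimism suffices for clipping at $\gap/4$. They also allowed general thresholds whose expected sum from the first suboptimal action onward is at most half the regret. Our Lemma~\ref{lem:episode} is a version of their argument. Thresholds proportional to the variance, which yield the $H^2/\gap_{\min}$ dependence, come from Chen et al.~\cite{czzfd25}. That paper and~\cite{zzx26} also bound sums of gaps directly by estimation errors.

These works concern a single task. Substituting their clipping results into~\cite{zw21} would still leave the multi-task surplus bound to be proved, and that bound takes up much of the original analysis. Our contribution is to replace it with Equation~\eqref{eqn:mult} and the recursion for $W$, and to obtain both theorems from one count of visits.

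\paragraph{Regret minimization for MDPs.}
We use several standard ideas, with proofs included. Recursions that lose a factor $1+1/H$ per layer appear in~\cite{aom17}, and paired upper and lower value estimates in~\cite{zb19,dlwb19}. Summing variances by telescoping a quadratic function of the values appears in, e.g.,~\cite{zjd21,lo25}. Lee and Oh~\cite{lo25} also simplify their analysis by separating variances from $1/n$ terms, as we do in the proof of Theorem~\ref{thm:indep}.

\section{Conclusion and Future Directions}

We have derived both regret upper bounds for \mte{} from a single one-step inequality. The gap-dependent terms now carry the same power of $H$ as the lower bound of~\cite{zw21}.

Zhang and Wang conjectured that the threshold $\Theta(H\epsilon)$ for subpar pairs can be lowered to $\Theta(\epsilon)$. Our theorems show this when \emph{every} player's gap exceeds the threshold. Their definition asks only that \emph{some} player's gap does. The two conditions can differ at scale $\epsilon$, and we make no claim about the second. Our analysis also retains the terms for optimal pairs and the assumption that $\epsilon$ is known.

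\appendix

\section{Proof of Lemma~\ref{lem:subpar}}\label{app:subpar}

Fix $p$ and $q$. Let $d_h$ be the maximum of $|Q_p^\star-Q_q^\star|$ on $\Scal_h\times\Acal$, with $d_{H+1}=0$. Then $|V_p^\star-V_q^\star|\le d_h$ on $\Scal_h$, and the Bellman equation gives $d_h\le\epsilon+(\epsilon/H)H+d_{h+1}$. Hence $d_h\le2H\epsilon$ and $|\gap_p-\gap_q|\le4H\epsilon$. On $\Ical_\epsilon$, every player's gap therefore exceeds $92H\epsilon\ge44\epsilon$. \qed

\section{Additional Definitions Used in the Proofs}

Fix a shareable set $\Ical$.
\begin{enumerate}
\item The \emph{selected estimate} of $x$ is the aggregate estimate if $x\in\Ical$, and the individual estimate otherwise. In both cases its parameter $\kappa$ satisfies
\begin{equation}\label{eqn:selected}
11\kappa\le\tfrac14\gap_p(x).
\end{equation}
Let $n_p^k(x)$ be its count for player $p$ at the start of episode $k$.

\item A \emph{group} is a pair $(x,G)$, where $G=[M]$ if $x\in\Ical$, and $G$ is any singleton $\{p\}$ if $x\notin\Ical$. For $p\in G$, the count $n_p^k(x)$ is the number of visits to $x$ by the players in $G$ before episode $k$. There are $N=|\Ical|+M|\Ical^C|\le MSA$ groups, and their sizes $|G|$ sum to $MSA$.

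\item Let $v_p(x)=\var_{\PP_p(\cdot\mid x)}(V_p^\star)$ and $\sigma_p(x)=\sqrt{1+v_p(x)}$, so that $1\le\sigma_p^2(x)\le2H^2$. The \emph{local error} is
\[
w_p(x,n)=H\wedge\Big(\sigma_p(x)\sqrt{\ell/n}+H^2S\ell/n\Big),\qquad w_p(x,0)=H.
\]
\end{enumerate}
When $p$ and $k$ are fixed, we drop them and write $w(x)=w_p(x,n_p^k(x))$. When $x$ is also fixed, we write $R=R_p(x)$, $P=\PP_p(\cdot\mid x)$ and $v=v_p(x)$. We use $\EE^\pi$ and $\Pr^\pi$ for a trajectory $x_t=(s_t,\pi(s_t))$ of $\pi$ in $\Mcal_p$, with the data from earlier episodes held fixed. The trajectory starts from $s_1\sim p_0$, or from $s_h=s\in\Scal_h$ when we write $\EE_s^\pi$.

\section{Proof of the Upper Bounds}\label{app:upper}

\paragraph{Proof outline.}
Section~\ref{sec:clean} proves the concentration bounds, and Section~\ref{sec:valid} deduces that $\vlb\le V^\star\le\vub$. Section~\ref{sec:step} bounds gaps by local errors. Section~\ref{sec:conclude} sums over episodes and players.

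\subsection{A clean event}\label{sec:clean}

We use Freedman's inequality~\cite[Theorem 1.6]{f75} in the following form. Let $X_1,\ldots,X_n$ be martingale differences with $|X_i|\le B$ and conditional variances at most a constant $\nu$. For any $t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eqn:freedman}
\Big|\frac1n\sum_{i=1}^nX_i\Big|\le\sqrt{\frac{2\nu t}{n}}+\frac{2Bt}{n}.
\end{equation}

Fix $p$, a pair $x\in\Scal_h\times\Acal$, and one of its two estimates. List the samples (reward and next state) that this estimate receives, ordered by episode and then by player. Extend the list indefinitely with fresh draws from $\Mcal_p$ at $x$. For $n\ge1$, let $\hat R$ and $\hat P$ be the empirical averages of the first $n$ entries. These are the algorithm's estimates whenever the count equals $n$. Put
\[
u=L(n)/n,\qquad\eta=\kappa+8H^2Su.
\]
Let $E$ be the event that, for all $p$ and $x$, both estimates, and all $n\ge1$,
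\begin{align}
|\hat R-R|&\le\kappa+3\sqrt u,\label{eqn:rw}\\
|(\hat P-P)V_p^\star|&\le\kappa+\sqrt{2vu}+3Hu,\label{eqn:val}\\
|(\hat P-P)f|&\le\frac{Pf}{2H}+\eta\qquad\text{for all }f:\Scal_{h+1}\to[0,H].\label{eqn:mult}
\end{align}

\begin{lemma}\label{lem:clean}
$\Pr(E)\ge1-\delta/2$.
\end{lemma}

\begin{proof}
The players are independent within an episode, so we may let them take turns. The player who supplies the $i$-th entry is then determined before that entry is drawn. Given the previous entries, its law is therefore a mixture of the players' laws at $x$. For the individual estimate, it is player $p$'s own law. By Definition~\ref{def:dissimilar}, its mean reward is within $\kappa$ of $R$, and its next-state law $P_i$ satisfies $\|P_i-P\|_1\le\kappa/H$.

Applying~\eqref{eqn:freedman} to the centered rewards with $t=L(n)$ gives $|\hat R-R|\le\kappa+\sqrt{u/2}+2u$. This implies~\eqref{eqn:rw} when $u\le1$, and~\eqref{eqn:rw} is trivial when $u>1$.

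For a fixed $f$ with values in $[0,H]$, we have
\[
|P_if-Pf|=|(P_i-P)(f-H/2)|\le\kappa/2,\qquad
\var_{P_i}(f)\le P_i(f-Pf)^2\le\var_P(f)+H\kappa.
\]
Since $\sqrt{2H\kappa t/n}\le\kappa/2+Ht/n$, Equation~\eqref{eqn:freedman} shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eqn:fixed}
|(\hat P-P)f|\le\kappa+\sqrt{2\var_P(f)\,t/n}+3Ht/n.
\end{equation}
Taking $f=V_p^\star$ and $t=L(n)$ gives~\eqref{eqn:val}.

Next, apply~\eqref{eqn:fixed} with $t=2SL(n)$ to each of the at most $2^S$ functions with values in $\{0,H\}$. Since $\var_P(f)\le H\cdot Pf$, the square root is at most $Pf/(2H)+H^2t/n$. This proves~\eqref{eqn:mult} at the vertices of the cube $[0,H]^{\Scal_{h+1}}$. It then holds on the whole cube, because $|(\hat P-P)f|-Pf/(2H)$ is convex in $f$.

As $2^Se^{-2SL(n)}\le e^{-L(n)}$, the total failure probability is at most $2MSA\sum_{n\ge1}6e^{-L(n)}=\pi^2\delta/20\le\delta/2$.
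\end{proof}

For any $g:\Scal_{h+1}\to[-H,H]$, Equation~\eqref{eqn:mult} with $f=g^2/H$ gives $|(\hat P-P)g^2|\le\frac12Pg^2+H\eta$. Thus, on $E$,
\begin{equation}\label{eqn:second}
Pg^2\le2\hat Pg^2+2H\eta\qquad\text{and}\qquad\hat Pg^2\le2Pg^2+2H\eta.
\end{equation}
Both~\eqref{eqn:mult} and~\eqref{eqn:second} hold for all functions simultaneously, so they apply to functions that depend on the data.

\subsection{Validity of value function bounds}\label{sec:valid}

\begin{lemma}\label{lem:valid}
On $E$, for every $k$ and $p$, we have $0\le\vlb\le V^\star\le\vub\le H$. Moreover, for every $x$, each of its estimates with $n\ge1$ satisfies
\begin{equation}\label{eqn:valid}
|\hat R+\hat PV^\star-Q^\star(x)|\le b.
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction on the layer. The ordering of the values is trivial at $\bot$. Suppose that it holds on $\Scal_{h+1}$, and let $x\in\Scal_h\times\Acal$. Apply~\eqref{eqn:second} to $g=V^\star-\hat P\vub=(\vub-\hat P\vub)-(\vub-V^\star)$. Since $0\le\vub-V^\star\le D$,
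\[
v\le Pg^2\le4\var_{\hat P}(\vub)+4\hat PD^2+2H\eta.
\]
Using $H\le S$, we also have
\[
\sqrt{4H\eta u}\le2\sqrt{H\kappa u}+\sqrt{32H^3S}\,u\le\kappa+Hu+6HSu.
\]
Substituting both bounds into~\eqref{eqn:val} gives
\[
|(\hat P-P)V^\star|\le\Big(2\kappa+3\sqrt{u\,\var_{\hat P}(\vub)}+3\sqrt{u\,\hat PD^2}+4Hu\Big)+6HSu.
\]
The left side is also at most $H$, so it is at most $\bprob+\bstr$. Similarly, Equation~\eqref{eqn:rw} and $|\hat R-R|\le1$ give $|\hat R-R|\le\brw$. This proves~\eqref{eqn:valid}.

By~\eqref{eqn:valid} and the inductive hypothesis, $\hat R+\hat P\vlb-b\le Q^\star(x)\le\hat R+\hat P\vub+b$. Since $Q^\star(x)\in[0,H-h+1]$, it follows that $0\le\qlb(x)\le Q^\star(x)\le\qub(x)\le H$. For $s\in\Scal_h$, we conclude that
\[
0\le\vlb(s)\le Q^\star(s,\pi(s))\le V^\star(s)\le\max_a\qub(s,a)=\vub(s)\le H.\qedhere
\]
\end{proof}

\subsection{Bounding gaps by local errors}\label{sec:step}

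Let $W=\frac12(\vub-V^\star)+\frac12D$. On $E$, Lemma~\ref{lem:valid} gives $0\le W\le H$ and $D^2\le HD\le2HW$.

\begin{lemma}[One-step inequality]\label{lem:step}
On $E$, for every $k$, $p$ and $s\in\Scal_h$, the pair $x=(s,\pi(s))$ satisfies
\begin{equation}\label{eqn:step}
W(s)+\tfrac14\gap(x)\le\Big(1+\frac1H\Big)PW+O(w(x)).
\end{equation}
Consequently, for an absolute constant $c\ge1$,
\begin{equation}\label{eqn:unrolled}
\EE_s^\pi\sum_{t=h}^H\gap(x_t)\le c\,\EE_s^\pi\sum_{t=h}^Hw(x_t).
\end{equation}
\end{lemma}

\begin{proof}
The left side of~\eqref{eqn:step} is at most $2H$, so we may assume $w(x)<H$. The selected estimate of $x$ then has $1\le n\le MK$ and $\sigma(x)\sqrt u+H^2Su\le w(x)$. For this estimate, the update rule and~\eqref{eqn:valid} give
\begin{align*}
(\vub-V^\star)(s)+\gap(x)=\qub(x)-Q^\star(x)&\le\hat P(\vub-V^\star)+2b,\\
D(s)=\qub(x)-\qlb(x)&\le\hat PD+2b.
\end{align*}
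Averaging these and applying~\eqref{eqn:mult} to $W$, we obtain
\begin{equation}\label{eqn:basic}
W(s)+\tfrac12\gap(x)\le\hat PW+2b\le\Big(1+\frac1{2H}\Big)PW+\eta+2b.
\end{equation}

It remains to bound $b$. By~\eqref{eqn:second},
\[
\hat PD^2\le2PD^2+2H\eta,\qquad
\var_{\hat P}(\vub)\le\hat P(\vub-PV^\star)^2\le4v+4PD^2+2H\eta.
\]
We substitute these into the bonus, use $PD^2\le2H\cdot PW$, and apply the AM-GM inequality:
\begin{align*}
b&\le4\kappa+O\Big(\sigma(x)\sqrt u+\sqrt{HSu\,(PW+\eta)}+HSu\Big)\\
&\le4\kappa+\frac{PW+\eta}{4H}+O\big(\sigma(x)\sqrt u+H^2Su\big).
\end{align*}
Since $\eta=\kappa+O(w(x))$, the right side of~\eqref{eqn:basic} is at most $(1+1/H)PW+11\kappa+O(w(x))$. Equation~\eqref{eqn:selected} now gives~\eqref{eqn:step}.

For the second claim, let $\alpha_t=(1+1/H)^t$, which lies in $[1,e]$ for $t\in[H]$. Multiply~\eqref{eqn:step} at $s_t$ by $\alpha_t$ and take expectations:
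\[
\tfrac14\EE_s^\pi\gap(x_t)\le\alpha_{t+1}\EE_s^\pi W(s_{t+1})-\alpha_t\EE_s^\pi W(s_t)+O\big(\EE_s^\pi w(x_t)\big).
\]
When we sum over $t=h,\ldots,H$, the terms in $W$ telescope to $-\alpha_hW(s)\le0$.
\end{proof}

\subsection{Concluding the regret bounds}\label{sec:conclude}

Fix deterministic parameters $\gamma_1,\ldots,\gamma_M>0$, and let $\tilde\gamma_p=\gamma_p\one(\gamma_p>\gap_{p,\min})$. With $c$ as in Lemma~\ref{lem:step}, define
\[
\theta_p(x)=\frac{\gap_p(x)}{4}+\frac{\gamma_p\sigma_p^2(x)}{8H^2},\qquad
\psi_p(x,n)=\big(c\,w_p(x,n)-\theta_p(x)\big)_+.
\]
The function $\psi_p(x,n)$ takes values in $[0,cH]$ and is nonincreasing in $n$. The next lemma adapts the stopping argument of~\cite{dmmz21} and the variance-weighted threshold of~\cite{czzfd25}.

\begin{lemma}[Regret in one episode]\label{lem:episode}
On $E$, for every $k$ and $p$,
\[
\Delta_p^k\le\frac{\tilde\gamma_p}{2}+2\,\EE^\pi\sum_{t=1}^H\psi_p\big(x_t,n_p^k(x_t)\big).
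\]
\end{lemma}

\begin{proof}
The function $\phi(y)=y(2H-y)$ increases from $0$ to $H^2$ on $[0,H]$. For any $x=(s,a)$ we have $PV^\star\le V^\star(s)$, and hence
\[
v(x)=\phi(PV^\star)-P\phi(V^\star)\le\phi(V^\star(s))-P\phi(V^\star).
\]
This telescopes in expectation along a trajectory from $s\in\Scal_h$, giving
\begin{equation}\label{eqn:totalvar}
\EE_s^\pi\sum_{t=h}^H\sigma^2(x_t)\le H+H^2\le2H^2.
\end{equation}

Let $\tau$ be the first $t$ with $\gap(x_t)>0$, or $H+1$ if there is none. Telescoping the identity $\gap(x)=V^\star(s)-R-PV^\star$ gives
\[
\Delta=\EE^\pi\sum_{t=1}^H\gap(x_t)=\EE^\pi\sum_{t=\tau}^H\gap(x_t).
\]
If $\gamma\le\gap_{p,\min}$, the term $t=\tau$ shows that $\gamma\Pr^\pi(\tau\le H)\le\Delta$. Otherwise $\gamma=\tilde\gamma$. In both cases, $\gamma\Pr^\pi(\tau\le H)\le\Delta+\tilde\gamma$.

The event $\{\tau=h\}$ is determined by $s_1,\ldots,s_h$. By the Markov property, we may therefore apply~\eqref{eqn:unrolled} and~\eqref{eqn:totalvar} from $s_\tau$ on $\{\tau\le H\}$. This yields
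\[
\EE^\pi\sum_{t=\tau}^Hc\,w(x_t)\ge\Delta,\qquad
\EE^\pi\sum_{t=\tau}^H\theta(x_t)\le\frac\Delta4+\frac\gamma4{\Pr}^\pi(\tau\le H)\le\frac\Delta2+\frac{\tilde\gamma}4.
\]
Subtracting the second inequality from the first, we get
\[
\frac\Delta2-\frac{\tilde\gamma}4\le\EE^\pi\sum_{t=\tau}^H\big(c\,w(x_t)-\theta(x_t)\big)\le\EE^\pi\sum_{t=1}^H\big(c\,w(x_t)-\theta(x_t)\big)_+.\qedhere
\]
\end{proof}

\begin{lemma}[Collective regret]\label{lem:master}
For a group $(x,G)$, let $\Psi(x,G)=\sum_{\ell<n\le MK}\max_{p\in G}\psi_p(x,n)$. With probability at least $1-\delta$,
\[
\Reg(K)\lesssim K\sum_{p=1}^M\tilde\gamma_p+MHSA\,\ell+\sum_{(x,G)}\Psi(x,G).
\]
\end{lemma}

\begin{proof}
Let $Y_p^k\in[0,cH^2]$ be the sum of $\psi_p(x,n_p^k(x))$ over the pairs $x$ that player $p$ visits in episode $k$. Order the trajectories by episode and then by player. The conditional mean $\mu_p^k$ of $Y_p^k$, given the earlier trajectories, is the expectation in Lemma~\ref{lem:episode}.

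Any random variable $Y\in[0,1]$ satisfies $\EE e^{-Y}\le1-\EE Y/2\le e^{-\EE Y/2}$. Applying this conditionally to each $Y_p^k/(cH^2)$ shows that $\exp\big(\sum_{k,p}(\mu_p^k/2-Y_p^k)/(cH^2)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_{k,p}\mu_p^k\le2\sum_{k,p}Y_p^k+2cH^2\ln(2/\delta).
\]

Now consider the $j$-th visit to $x$ by the players of a group $(x,G)$. A player visits $x$ at most once per episode, so the count used at this visit is at least $j-|G|$. Each visit with $j\le|G|+\ell$ contributes at most $cH$ to $\sum_{k,p}Y_p^k$. By monotonicity of $\psi_p$, the remaining visits contribute at most $\Psi(x,G)$ in total. Summing over the groups,
\[
\sum_{k,p}Y_p^k\le cH\cdot MSA(1+\ell)+\sum_{(x,G)}\Psi(x,G).
\]
The claim follows from Lemmas~\ref{lem:clean} and~\ref{lem:episode}, since $H^2\ln(2/\delta)\le HS\ell$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:indep}}

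Take $\gamma_p=\gamma$ for all $p$. By the AM-GM inequality,
\[
c\,\sigma_p(x)\sqrt{\frac\ell n}\le\frac{\gamma\sigma_p^2(x)}{8H^2}+\frac{2c^2H^2\ell}{\gamma n},
\qquad\text{so}\qquad
\psi_p(x,n)\lesssim\Big(\frac1\gamma+S\Big)\frac{H^2\ell}{n}.
\]
Since $\sum_{n\le MK}1/n\lesssim\ell$ and there are $N\le MSA$ groups, Lemma~\ref{lem:master} gives
\[
\Reg(K)\lesssim MK\gamma+\frac{NH^2\ell^2}{\gamma}+MH^2S^2A\,\ell^2.
\]
For $\gamma=H\ell\sqrt{N/(MK)}$, the first two terms both equal $H\ell\sqrt{MKN}$. Substituting $N=|\Ical|+M|\Ical^C|$ proves the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:dep}}

Take $\gamma_p=\gap_{p,\min}$, so that $\tilde\gamma_p=0$. For a group $(x,G)$, let $\sigma=\max_{p\in G}\sigma_p(x)$ and $\theta=\min_{p\in G}\theta_p(x)\ge\gap_{\min}/(8H^2)$. Then
\[
\max_{p\in G}\psi_p(x,n)\le\Big(c\,\sigma\sqrt{\frac\ell n}-\frac\theta2\Big)_++\Big(\frac{cH^2S\ell}{n}-\frac\theta2\Big)_+.
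\]
The first term vanishes for $n>4c^2\sigma^2\ell/\theta^2$. The second vanishes for $n>\rho\ell$, where $\rho=16cH^4S/\gap_{\min}\ge1$. Using $\sum_{n\le m}n^{-1/2}\le2\sqrt m$ and $\sum_{\ell<n\le\rho\ell}1/n\le1+\ln\rho$, we obtain
\[
\Psi(x,G)\lesssim\frac{\sigma^2\ell}{\theta}+H^2S\ell\,(1+\ln\rho)\lesssim\frac{\sigma^2\ell}{\theta}+H^2S\ell\,\ln\frac{2HS}{\gap_{\min}},
\]
where the last step uses $H\le S\le HS/\gap_{\min}$. Finally, the definition of $\theta_p$ and the bound $\sigma^2\le2H^2$ give
\[
\frac{\sigma^2}{\theta}\le
\begin{cases}
\dfrac{8H^2}{\min_p\gap_p(x)}&\text{if }x\in\Ical,\\[3ex]
\dfrac{8H^2}{\gap_p(x)\vee\gap_{p,\min}}&\text{if }x\notin\Ical\text{ and }G=\{p\}.
\end{cases}
\]
The second denominator equals $\gap_{p,\min}$ on $Z_{p,\opt}$ and $\gap_p(x)$ elsewhere. Summing over the at most $MSA$ groups in Lemma~\ref{lem:master} proves the theorem. \qed

\end{document}
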